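# The Cost of Unknown Random Effects: Sharp Oracle Properties of REML and Doubly Regularized REML in Linear Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Random effects in a linear mixed-effects model are often selected on the ground that superfluous ones reduce the precision of the fixed effects. We determine the size of this loss for $n$ subjects with bounded cluster sizes and bounded variances. With $q$ random effects and an unstructured covariance matrix, unpenalized restricted maximum likelihood (REML) is asymptotically as precise as generalized least squares with known covariance whenever $q=o(n)$. This holds for every random-effects design, although the model may have nearly $n^2$ covariance parameters and need not be identifiable. Penalizing the sum $R$ of the random-effect standard deviations, as proposed by Wang, Song and Zhu (2010), extends the result to exponentially many bounded candidates when $R^2\log q=o(n)$. In the respective high-dimensional ranges, the worst-case relative loss has exact order $\sqrt{q/n}$ and $R\sqrt{\log q/n}$. The lower bounds hold for all estimators, so neither growth condition can be relaxed.

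**Key Words:** Adaptive estimation; minimax rate; oracle property; over-specification; REML.

## 1 Introduction

A linear mixed-effects model (LMM) lets the effect of a covariate vary between subjects. When many covariates are recorded, the analyst must decide which of them receive a random effect. Omitting a needed one invalidates the model-based standard errors. Including $q$ of them costs $q(q+1)/2$ parameters, which is expected to reduce the precision of the fixed effects.

Wang, Song and Zhu (2010) gave these two dangers as a main reason for selecting random effects, and proposed a doubly regularized REML for the purpose. The same trade-off divides those who keep the random effects "maximal" (Barr et al., 2013) from those who prune them (Bates et al., 2015; Matuschek et al., 2017). The underlying question is how much precision is lost by not knowing the random-effects structure. Expansions for a fixed model (Kackar and Harville, 1984) suggest a relative loss of order $q^2/n$, and hence a breakdown near $q=\sqrt n$.

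Several lines of work bear on this question. Wang, Song and Zhu (2010) and Bondell, Krishna and Ghosh (2010) obtained oracle properties for a local maximizer in fixed dimension. Fan and Li (2012) and Li et al. (2018) studied selection in growing dimension. Thompson, Wand and Wang (2025) bounded the Kullback–Leibler error of subset selection for a diagonal covariance matrix. Chen, Wang and Yu (2026) proved selection consistency for an unstructured one under irrepresentability and eigenvalue conditions. Li, Cai and Li (2022) and Yue, Lila and Shojaie (2024) obtained valid inference from proxy covariance matrices, which in general are not the efficient weights. To our knowledge, these results do not give efficiency when the covariance parameters outnumber the observations, nor a lower bound on the loss.

We show that counting parameters gives the wrong answer. Measure the loss by the squared distance from the known-covariance estimator, in units of its variance. For a bounded number of fixed effects, our results are as follows.

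| Random effects | Range | Minimax loss | Oracle property attainable exactly when |
|---|---|---|---|
| Unrestricted | $q\ge n^{1/3}$ | $\sqrt{q/n}$ | $q=o(n)$ |
| Standard deviations sum to at most $R$ | $q\ge n^{1+\alpha}$, $R\ge1$ | $R\sqrt{\log q/n}$ | $R^2\log q=o(n)$ |

Ordinary REML attains the first rate, and REML with the penalty of Wang, Song and Zhu attains the second, each up to the squared logarithm of the rate. A split-sample version removes the logarithm. We need no rank or eigenvalue condition on the random-effects design, and no lower bound on the nonzero variances. We also treat $o(n)$ fixed effects and their selection.

The proofs rest on two arguments. First, a Wishart identity expresses the inverse marginal covariances through averages over $O(q)$ variables. Second, a sign-change argument shows that consistency of these weights, at any rate, implies efficiency of the likelihood maximizer itself. It avoids the Donsker conditions of profile likelihood theory (Murphy and van der Vaart, 2000).

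Both arguments have antecedents. Slawski, Li and Hein (2015) showed that positive semidefiniteness can regularize least squares in trace regression, under a design condition; theirs is the closest result to our Theorem 1. That averaging does not increase Rademacher complexity is standard (Bartlett and Mendelson, 2002). Adaptation to unknown variances goes back to Carroll (1982). Discretization, sample splitting and sign symmetry are classical tools of adaptive estimation (Bickel, 1982; van der Vaart, 1998, Section 25.8). Young and Shah (2024) use cross-fitted weights for grouped data.

Section 2 describes the estimators and the Wishart identity. Section 3 gives the split-sample algorithm. Section 4 contains the theorems, and Section 5 discusses their limits. The proofs are in the Supplemental Material.

## 2 Method

### 2.1 Linear Mixed Model

Subject $i=1,\dots,n$ has $m_i\le m$ observations, where $m$ is fixed, and
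$$Y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N(0,\sigma^2D),\quad \epsilon_i\sim N(0,\sigma^2I),\tag{1}$$
with all $b_i,\epsilon_i$ independent. The matrices $X_i$ and $Z_i$ are nonrandom, with $p\ge1$ and $q\ge 1$ columns, and may share columns. For $\theta=(\sigma^2,D)$ put
$$V_i=I+Z_iDZ_i^T,\qquad \Sigma_i=\sigma^2V_i,\qquad W_i=\Sigma_i^{-1}.$$
Symbols without the index $i$ denote stacked or block-diagonal arrays. A star marks true values, and $e=Y-X\beta^*$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Let $\mathcal I(\theta)=X^TWX$ and $\mathcal I=\mathcal I(\theta^*)$. Our benchmark is the oracle estimator
$$\beta^o=\mathcal I^{-1}X^TW^*Y\sim N(\beta^*,\mathcal I^{-1}).$$

### 2.2 REML and Doubly Regularized REML

Fix $K\ge1$ and let $\Theta=\{\theta:\sigma^2\ge1/K,\ D\succeq0\}$. The floor on $\sigma^2$ keeps the likelihood bounded. Following Wang, Song and Zhu (2010), define
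$$\ell_n(\beta,\theta)=-\tfrac12\log\det\Sigma-\tfrac12\log\det\mathcal I(\theta)-\tfrac12(Y-X\beta)^TW(Y-X\beta),$$
$$Q_n^0=\ell_n-\lambda_2J(D),\qquad Q_n=Q_n^0-\sum_{j=1}^p\lambda_{1j}|\beta_j|,\qquad J(D)=\sum_{k=2}^q\sqrt{D_{kk}}.\tag{2}$$
Here $J$ is their group penalty on the rows of the Cholesky factor of $D$.

A *fit* is any $(\hat\beta,\hat\theta)$ such that $\hat\beta$ maximizes $Q_n(\cdot,\hat\theta)$ and $Q_n(\hat\beta,\hat\theta)$ is within $n^{-1/2}$ of the supremum over $\mathbb R^p\times\Theta$. We consider two settings.

* **(U)** Here $\lambda_2=0$ and $Z$ is arbitrary. Put $d_n=p+q$.
* **(P)** Here the first column of $Z$ is the intercept, all entries of $Z$ lie in $[-1,1]$, and $\lambda_2=A\sqrt{n\log 2q}$ for a sufficiently large constant $A$. Put $R=J(D^*)$ and $d_n=p+(1+R)^2\log2q$.

The tuning does not use $R$. In both settings let $\rho_n=\sqrt{d_n/n}$.

### 2.3 Complexity of the Weights

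The data interact with $\theta$ in (2) only through the weights $W_i$. The next lemma represents an inverse covariance matrix by probabilities.

**Lemma 1** *Let $V$ be a positive definite $k\times k$ matrix, and let $\Gamma$ have $k+1$ independent $N(0,V)$ columns. Put $P_u(\Gamma)=\det(\Gamma\Gamma^T-2uu^T)$. Then for every $u\in\mathbb R^k$,*
$$\exp(-u^TV^{-1}u)=\Pr\{P_u(\Gamma)>0\}.$$

When $V=V_i$, one set of $k+1$ draws from $N(0,D)$ serves all subjects of size $k$. The matrix $D$ therefore acts only as a mixing distribution over $O(q)$ variables. Moreover, $\sum_k\sqrt{D_{kk}}$ is proportional to the expected $\ell_1$ norm of a draw, which explains the role of the penalty. Define
$$\gamma(\theta)=\sqrt q\ \text{ in (U)},\qquad \gamma(\theta)=\Big(1+\sum_{k=1}^q\sqrt{D_{kk}}\Big)\sqrt{\log2q}\ \text{ in (P)},$$
and let $\gamma_0=\min_\Theta\gamma$.

**Proposition 1** *Let $\varepsilon_i$ be independent random signs. Let $\phi_i$ be $\xi_i$-Lipschitz in Frobenius norm on $\{0\preceq W\preceq KI\}$. There is $C=C(m,K)$ such that for all $t\ge\gamma_0$,*
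$$E\sup_{\gamma(\theta)\le t}\ \sum_{i=1}^n\varepsilon_i\phi_i\{W_i(\theta)\}\le Ct|\xi|.\tag{3}$$

## 3 Algorithm

The criterion (2) is not concave. The following variant avoids global maximization in setting (U). Let $\Theta_0=\{\theta\in\Theta:\Sigma_i\preceq KI\text{ for all }i\}$. This set is convex in the coordinates $(\sigma^2,\sigma^2D)$.

1. Assign the subjects to two halves by independent fair coin tosses.
2. In each half $H$, compute ordinary least squares residuals $r_i$, and put $\ell_H(\theta)=-\frac12\sum_{i\in H}(\log\det\Sigma_i+r_i^TW_ir_i)$.
3. In (P), let $\theta_H$ maximize $\ell_H-\lambda_2J$ over $\Theta_0$ to within 1. In (U), let $\theta_H\in\Theta_0$ be any point at which every directional derivative satisfies
$$\tfrac12\sum_{i\in H}\operatorname{tr}\big[(r_ir_i^T-\Sigma_i)W_i\{\Sigma_i(\theta')-\Sigma_i\}W_i\big]\le\sqrt n,\qquad\theta'\in\Theta_0.\tag{4}$$
4. In each half, compute generalized least squares with the weights $\tilde W_i$ fitted on the other half. Let $\tilde\beta$ be the average of the two estimates, and let $\tilde{\mathcal I}=\sum_iX_i^T\tilde W_iX_i$.

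Every local maximizer of $\ell_H$ on $\Theta_0$ satisfies (4).

**Proposition 2** *If $\theta^*\in\Theta_0$, a point satisfying (4) can be found by solving $O_p(n)$ semidefinite programs, each to additive accuracy $\sqrt n/2$.*

## 4 Asymptotic Theory

Designs, dimensions and parameters may all vary with $n$. The results hold along every sequence that satisfies the conditions, and are uniform in that sense.

### 4.1 Main Results

The largest share of information about a contrast that a fraction $t$ of the subjects can carry is
$$\kappa(t)=\sup\Big\{\sum_ia_i|X_iv|^2:\ |Xv|=1,\ 0\le a_i\le1,\ \sum_ia_i\le tn\Big\}.$$
We assume the following.

* **A1:** $\sigma_*^2\ge1/K$ and $\Sigma_i^*\preceq KI$ for all $i$.
* **A2:** $X$ has full column rank, and $\lim_{t\downarrow0}\limsup_n\kappa(t)=0$.
* **A3:** Setting (U) or (P) holds, with $d_n=o(n)$.

Condition A1 bounds the variances of the responses. Condition A2 concerns only the fixed-effects design. If $p$ and the entries of $X$ are bounded and $X^TX\succeq cnI$, then $\kappa(t)\le Ct$. For independent subjects with isotropic sub-Gaussian rows and $p=o(n)$, the usual singular value bounds give $\kappa(t)\le C\{t\log(e/t)+p/n\}$ with high probability, so A2 again holds.

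Write $\kappa_n=\kappa(\rho_n)$. Then $\rho_n\le\kappa_n\to0$.

**Theorem 1** *Under A1–A3, the following hold uniformly over $\mathcal L=\{(\beta,\theta):Q_n^0(\beta,\theta)\ge Q_n^0(\beta^*,\theta^*)-n\rho_n\}$:*

*(a)* $n^{-1}\sum_i\|W_i(\theta)-W_i^*\|_F^2=O_p(\rho_n)$;

*(b)* $\|\mathcal I^{-1/2}\mathcal I(\theta)\mathcal I^{-1/2}-I\|=O_p(\kappa_n^{1/2})$;

*(c)* $Q_n^0(\beta,\theta)-Q_n^0(\beta^*,\theta^*)=O_p(n\rho_n)$.

By (b), all model-based standard errors are consistent. By (c), the unpenalized log-likelihood ratio is $O_p(\sqrt{nq})$ when $p=O(q)$. This is far below the number of parameters once $q\gg n^{1/3}$.

The weights may converge arbitrarily slowly, and they are fitted to the same data as $\beta$. The next theorem shows that they are nevertheless efficient.

**Theorem 2** *Under A1–A3, every fit with $\lambda_{1j}\equiv0$ satisfies*
$$\frac1p(\hat\beta-\beta^o)^T\mathcal I(\hat\beta-\beta^o)=O_p\{\kappa_n\log^2(1/\kappa_n)\}=o_p(1).$$

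For comparison, the corresponding quantity for $\beta^o-\beta^*$ is $\chi^2_p/p$.

**Corollary 1** *In Theorem 2, if $p$ is fixed, then $\mathcal I(\hat\theta)^{1/2}(\hat\beta-\beta^*)\to N(0,I)$ in distribution. If $p$ grows and $X^TX$ has bounded condition number, then the absolute coverage error of the Wald intervals, averaged over the $p$ coefficients, tends to zero.*

The split-sample estimator handles each contrast separately, even when $p$ grows, and has no logarithmic factor.

**Theorem 3** *Under A1–A3, for every nonrandom sequence $a\ne0$,*
$$\frac{\{a^T(\tilde\beta-\beta^o)\}^2}{a^T\mathcal I^{-1}a}=O_p(\kappa_n),\qquad \frac{a^T(\tilde\beta-\beta^*)}{(a^T\tilde{\mathcal I}^{-1}a)^{1/2}}\xrightarrow{d}N(0,1).$$
*This remains true without normality if the $e_i$ are independent and centered, with covariances $\Sigma_i^*$ and bounded fourth moments.*

If $D^*$ has $q_1$ nonzero variances, then $R^2\le q_1\operatorname{tr}D^*$. For bounded trace, setting (P) therefore needs only $p+(1+q_1)\log 2q=o(n)$. The true covariance matrix itself may have many more nonzero entries than there are observations.

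### 4.2 Selecting the Fixed Effects

We now use both penalties. Let $\mathcal A=\{j:\beta_j^*\neq0\}$, and let $\beta^o_{\mathcal A}$ be the oracle estimator computed from the columns in $\mathcal A$ alone. The $\lambda_{1j}$ may depend on the data.

**Theorem 4** *Assume A1–A3, $1\le|\mathcal A|=O(1)$, and that the eigenvalues of $X^TX/n$ are bounded away from zero and infinity. Suppose that*
$$\sum_{j\in\mathcal A}\lambda_{1j}(1+|\beta_j^*|)=o_p(\sqrt n),\qquad \min_{j\notin\mathcal A}\lambda_{1j}/\sqrt{nd_n}\xrightarrow{p}\infty.$$
*Then every fit satisfies $\Pr(\hat\beta_j=0\text{ for all }j\notin\mathcal A)\to1$ and $\sqrt n(\hat\beta_{\mathcal A}-\beta^o_{\mathcal A})=o_p(1)$.*

The least squares estimator $\bar\beta$ has maximal error $O_p(\sqrt{\log n/n})$. Hence $\lambda_{1j}=\sqrt n/(\bar\beta_j^2\log n)$ meets the conditions when the nonzero coefficients are bounded away from zero and infinity. This is the fixed-effects tuning in Corollary 2 of Wang, Song and Zhu (2010), with exponent 2.

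### 4.3 Lower Bounds

**Theorem 5** *Fix $m\ge1$, $K\ge4m$, $\alpha>0$ and $z>0$, and let $\sigma^2=1$. Consider either of the following cases.*

*(a) $q\ge n^{1/3}$, $\mathcal D$ is the set of all $D$ satisfying A1, and $\delta=\min(1,\sqrt{q/n})$.*

*(b) $q\ge n^{1+\alpha}$, $R\ge1$, $\mathcal D$ is the set of all $D$ satisfying A1 and $J(D)\le R$, and $\delta=\min(1,R\sqrt{\log q/n})$.*

*There is $c>0$ such that, for all large $n$, some design has the following property. Every estimator $T$, possibly randomized, satisfies*
$$\sup_{\beta,\,D\in\mathcal D}\Pr\{\mathcal I(T-\beta^o)^2\ge c\delta\}\ge\tfrac3{64},\tag{5}$$
$$\inf_{\beta,\,D\in\mathcal D}\Pr\{\mathcal I^{1/2}|T-\beta|\le z\}\le\Pr\{|N(0,1)|\le z\}-c\delta.\tag{6}$$
*In this design $m_i=m$, $X$ is a column of ones, and $Z$ has an intercept and entries in $\{0,\pm1\}$.*

These designs have $\kappa(t)=t$, so (5) matches Theorem 3. If $\delta$ does not tend to zero, (6) shows that no estimator has the limiting law of the oracle uniformly. This establishes the table in Section 1.

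## 5 Discussion

To first order, the precision of the fixed effects gives no reason to select random effects while their number is small relative to the number of subjects. Beyond that point some restriction is unavoidable in the worst case, and the sum of standard deviations is a penalty that attains the optimal boundary for its class.

Interpretation is a separate matter. The law of the data depends on $\theta$ through at most $nm(m+1)/2$ linear functions of $(\sigma^2,\sigma^2D)$. A positive definite $D^*$ is therefore unidentified when $q\gg\sqrt n$, and our theorems do not say which random effects are present.

Three questions remain open here.

* The constants depend on $m$ and $K$, so large clusters and crossed designs are not covered.
* When $p$ grows, Theorem 2 controls the average over contrasts. Efficiency of each prespecified contrast throughout the range $p=o(n)$ is proved only for the split-sample estimator.
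* Setting (P) requires nonconcave maximization, and we do not know whether its rate is attainable in polynomial time.

## Supplemental Material

The positive constants $c,C$ do not depend on $n$ and may change between occurrences. Write $N=\sum_im_i$, $\langle M,M'\rangle=\operatorname{tr}(MM')$ and $\Delta_i=W_i(\theta)-W_i^*$. Note that $\|\Delta_i\|\le K$.

For the upper bounds we replace $X$ by $X(X^TX)^{-1/2}$ and use the coordinate $h=(X^TX)^{1/2}(\beta-\beta^*)$. This changes $\ell_n$ by a constant and makes $X^TX=I$. By the definition of $\kappa$,
$$0\le a_i\le M,\quad\sum_ia_i\le Mn\rho_n\quad\Longrightarrow\quad\sum_ia_i|X_iv|^2\le M\kappa_n|v|^2.\tag{7}$$

Besides symmetrization, the Efron–Stein inequality and Gaussian concentration, we use two known facts.

**F1** (Maurer, 2016). If $|f_i(s)-f_i(s')|\le|g_i(s)-g_i(s')|$ for vector-valued $g_i$, then
$$E\sup_s\sum_i\varepsilon_if_i(s)\le\sqrt2\,E\sup_s\sum_{i,k}\varepsilon_{ik}g_{ik}(s).$$

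**F2.** A class of sets defined by one polynomial inequality of bounded degree with $v$ real parameters has VC dimension $O(v)$ (Goldberg and Jerrum, 1995). For such a class, $E\sup_S|\sum_i\varepsilon_i\xi_i1\{i\in S\}|\le C\sqrt v\,|\xi|$. The second statement is the entropy integral bound under the measure with masses $\xi_i^2/|\xi|^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

**Proof of Lemma 1:** For $u\ne0$, the ratio $u^TV^{-1}u/u^T(\Gamma\Gamma^T)^{-1}u$ is $\chi_2^2$ (Muirhead, 1982, Theorem 3.2.12). Also,
$$P_u(\Gamma)=\det(\Gamma\Gamma^T)\{1-2u^T(\Gamma\Gamma^T)^{-1}u\}.$$
The probability is therefore $\Pr(\chi_2^2>2u^TV^{-1}u)=\exp(-u^TV^{-1}u)$. The case $u=0$ is trivial. ∎

**Proof of Proposition 1:** Treating each cluster size separately, we may assume $m_i=k$ for all $i$. For functions $f_i(\theta)$ bounded by 1, put
$$\mathcal R(f)=E\sup_{\gamma(\theta)\le t}\Big|\sum_i\varepsilon_i\xi_if_i(\theta)\Big|.$$
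By symmetry, this is at most $|\xi|$ plus twice the same expression without absolute values.

By F1 and $\sigma^{-2}\le K$, the left side of (3) is at most $\sqrt2K\sum_{j,l}\mathcal R\{(V^{-1})_{jl}\}$. By polarization it suffices to bound $\mathcal R(u^TV^{-1}u)$ for fixed $|u|\le1$. The numbers $F_i=\exp(-u^TV_i^{-1}u)$ lie in $[e^{-1},1]$, where the logarithm is Lipschitz. By F1 again, it suffices to show $\mathcal R(F)\le Ct|\xi|$.

Let $B$ have $k+1$ independent $N(0,D)$ columns, and let $\Xi$ be an independent $k\times(k+1)$ standard normal matrix. Lemma 1 gives, for all $i$,
$$F_i=E_{B,\Xi}\,1\{P_u(Z_iB+\Xi)>0\}.$$

*Setting (U).* An average is bounded by a supremum, so
$$\sup_D\Big|\sum_i\varepsilon_i\xi_iF_i\Big|\le\sup_{B,\Xi}\Big|\sum_i\varepsilon_i\xi_i1\{P_u(Z_iB+\Xi)>0\}\Big|.$$
There are $(q+k)(k+1)\le Cq$ parameters on the right, and F2 applies.

*Setting (P).* The function $f(M)=\Pr\{P_u(M+\Xi)>0\}$ is 1-Lipschitz, by the total variation bound for a Gaussian shift. With $\|B\|_1$ the entrywise norm, put
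$$S(x)=\sup_{\|B\|_1\le x}\Big|\sum_i\varepsilon_i\xi_i\{f(Z_iB)-f(0)\}\Big|.$$
The sum vanishes at $B=0$. Hence F1 and the sub-Gaussian maximal inequality give
$$ES(x)\le2\sqrt2\,x\,E\max_{a\le q,\ l\le k+1}\Big|\sum_{i,j}\varepsilon_{ijl}\xi_i(Z_i)_{ja}\Big|\le Cx\sqrt{\log2q}\,|\xi|.$$
Let $x_0=(k+1)t/\sqrt{\log2q}$. If $\gamma(\theta)\le t$, Minkowski's inequality gives $E\|B\|_1^2\le x_0^2$, so $\Pr(\|B\|_1>2^jx_0)\le4^{-j}$. Thus
$$\Big|\sum_i\varepsilon_i\xi_i\{F_i-f(0)\}\Big|\le E_BS(\|B\|_1)\le S(x_0)+\sum_{j\ge0}4^{-j}S(2^{j+1}x_0).$$
The right side is free of $D$ and has expectation at most $Ct|\xi|$. The term $f(0)$ contributes at most $|\xi|$. ∎

**Proof of Proposition 2:** We use the Frank–Wolfe argument of Lacoste-Julien (2016). Put $\Lambda=\sum_{i\in H}(mK^4+2K^5|r_i|^2)=O_p(n)$. It bounds the oscillation of $\ell_H$ on $\Theta_0$. It also bounds the absolute second derivative along any segment of $\Theta_0$, in the coordinates $(\sigma^2,\sigma^2D)$.

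Start at $\sigma^2=1$, $D=0$. Maximizing the left side of (4) over $\theta'$ is a semidefinite program. If the value found is at most $\sqrt n/2$, then (4) holds. Otherwise move the fraction $\min\{1,\sqrt n/(2\Lambda)\}$ of the way to the point found. This raises $\ell_H$ by at least $\min\{\sqrt n/4,n/(8\Lambda)\}$. There are at most $4\Lambda/\sqrt n+8\Lambda^2/n=O_p(n)$ such moves. ∎

The theorems require two bounds that are uniform over all of $\Theta$.

**Lemma 2** *(a) Let $\psi_i(W)$ be independent random functions, centered for each $W$. Suppose $\psi_i$ is bounded by $\xi_i$ and is $\xi_i$-Lipschitz, where $E\xi_i^2\le C$. Then, uniformly in $\theta$,*
$$\sum_i\psi_i\{W_i(\theta)\}\le C\sqrt n\,\gamma(\theta)+O_p(\sqrt n).$$
*(b) Under (1) and A1, $|X^TW(\theta)e|\le C\gamma(\theta)+O_p(\sqrt p)$ uniformly in $\theta$.*

**Proof:** (a) For $j\ge0$, let $S_j$ be the supremum of the sum over $\gamma(\theta)\le2^j\gamma_0$. Symmetrization and Proposition 1 give $ES_j\le C2^j\gamma_0\sqrt n$. The Efron–Stein inequality gives $\operatorname{Var}S_j\le Cn$. Since $(x-a)_+\le x^2/(4a)$,
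$$E\sum_{j\ge0}(S_j-ES_j-2^j\sqrt n)_+\le C\sqrt n.$$
For each $\theta$, use the least $j$ with $\gamma(\theta)\le2^j\gamma_0$.

(b) Fix a unit vector $v$. The $e_i$ are symmetric, so Proposition 1 with $\xi_i=|X_iv||e_i|$ gives
$$E\sup_{\gamma(\theta)\le2^j\gamma_0}v^TX^TWe\le C2^j\gamma_0.$$
This supremum is a $K^{3/2}$-Lipschitz function of a standard normal vector. Maximize over a $1/2$-net of $5^p$ unit vectors and use Gaussian concentration. It follows that the supremum of $|X^TWe|$ over the same set has mean at most $C(2^j\gamma_0+\sqrt p)$. Its variance is at most $K^3$. Sum over $j$ as in (a), with $2^j$ in place of $2^j\sqrt n$. ∎

**Proof of Theorem 1:** With probability tending to one, $|e|^2\le2KN$ and $e^TW^*e\le2N$. We work on this event.

*Step 1: most fitted covariances are bounded.* Let $\nu_1\ge\dots\ge\nu_N\ge1/K$ be the eigenvalues of $\Sigma(\theta)$. By eigenvalue interlacing, for any $\tau\ge1$,
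$$-\log\det\Sigma-\log\det\mathcal I(\theta)\le-\sum_{j>p}\log\nu_j\le p\log\tau-\sum_{j=1}^N\log(\nu_j\wedge\tau).\tag{8}$$
Since $\lambda_2J(D^*)=o(n)$, we have $Q_n^0(\beta^*,\theta^*)\ge-Cn$. On $\mathcal L$, the first inequality in (8) then gives $\sum_{j>p}\log(K\nu_j)\le Cn$. Hence at most $p+Cn/\log\tau$ subjects have $\|\Sigma_i\|>\tau$.

By A2 and $p=o(n)$, we can fix $\tau$ so large that these subjects carry at most half the information in any direction. We also require $\log\tau\ge1+m+2m\log K$. Then
$$\mathcal I(\theta)\succeq I/(2\tau)\quad\text{on }\mathcal L.\tag{9}$$
In (P), take a row $z$ of a subject with $\|\Sigma_i\|\le\tau$. The triangle inequality gives $\sqrt{D_{11}}\le\sqrt{z^TDz}+J(D)\le\sqrt{K\tau}+J(D)$. Therefore
$$\gamma(\theta)\le C\{1+J(D)\}\sqrt{\log2q}.\tag{10}$$
These constants do not depend on $A$.

*Step 2: the basic inequality.* With $\nu_{ij}$ the eigenvalues of $\Sigma_i$, put
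$$\mathcal K_i=\operatorname{tr}(W_i\Sigma_i^*)-m_i-\log\det\Sigma_i^*+\sum_j\log(\nu_{ij}\wedge\tau).$$
If $\|\Sigma_i\|\le\tau$, then $\mathcal K_i=\sum(x-1-\log x)$, summed over the eigenvalues $x\le K^2$ of $W_i\Sigma_i^*$. This is at least $\sum(x-1)^2/(2K^4)\ge\|\Delta_i\|_F^2/(2K^6)$. Otherwise $\mathcal K_i\ge\log\tau-m-2m\log K\ge1$. In both cases $\mathcal K_i\ge c\|\Delta_i\|_F^2$.

By (8) and $\mathcal I\preceq KI$,
$$2\{\ell_n(\beta,\theta)-\ell_n(\beta^*,\theta^*)\}\le p\log(K\tau)-\sum_i\mathcal K_i-\sum_i\langle e_ie_i^T-\Sigma_i^*,\Delta_i\rangle+\{2h^TX^TWe-h^T\mathcal I(\theta)h\}.$$
By (9), the last bracket is at most $2\tau|X^TWe|^2\le2\tau K|e|\,|X^TWe|$. Both parts of Lemma 2 now give, uniformly on $\mathcal L$,
$$2\{Q_n^0(\beta,\theta)-Q_n^0(\beta^*,\theta^*)\}+c\sum_i\|\Delta_i\|_F^2+2\lambda_2J(D)\le C\sqrt n\,\gamma(\theta)+2\lambda_2J(D^*)+O_p(\sqrt{np}).\tag{11}$$

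In (U), the right side is $O_p(n\rho_n)$. In (P), choose $A$ so large that (10) gives $C\sqrt n\,\gamma(\theta)\le\lambda_2\{1+J(D)\}$. After subtracting $\lambda_2J(D)$ from both sides, the right side is again $O_p(n\rho_n)$. The first term on the left is at least $-2n\rho_n$, so (a) and (c) follow.

We also obtain $\lambda_2J(D)=O_p(n\rho_n)$. By (10) and Lemma 2(b), in either setting,
$$\sup_{\mathcal L}\gamma(\theta)=O_p(\sqrt{d_n}),\qquad\sup_{\mathcal L}|X^TWe|=O_p(\sqrt{d_n}).\tag{12}$$

*Step 3.* For a unit vector $v$, the Cauchy–Schwarz inequality gives $|v^TX^T\Delta Xv|^2\le\sum_i|X_iv|^2\|\Delta_i\|^2$. By (a) and (7) this is $O_p(\kappa_n)$, uniformly in $v$. Since $\mathcal I\succeq I/K$, part (b) follows. ∎

The next lemma is the main step for Theorems 2 and 4. Restrict $h$ to a nonrandom subspace of dimension $s\ge1$. In orthonormal coordinates the residual is $e-Uh$, where $h\in\mathbb R^s$ and $U^TU=I$. Put
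$$I_*=U^TW^*U,\qquad h^o=I_*^{-1}U^TW^*e,\qquad L=\log(1/\kappa_n).$$
Define the *gap* of a point by $G(h,\theta)=\sup_{\mathbb R^s\times\Theta}Q_n^0-Q_n^0(h,\theta)$.

**Lemma 3** *Assume A1–A3. For each $\epsilon>0$ there is $C$ such that the following holds with probability at least $1-\epsilon$ for large $n$. Every point with $G(h,\theta)\le d_n$ satisfies*
$$|h-h^o|^2\le C\{G(h,\theta)+s\kappa_nL^2\}.$$

**Proof:** *Step 1: a small gap forces a small score.* Let $S(h,\theta)=U^TW(e-Uh)$. The criterion is quadratic in $h$, with $U^TWU\preceq KI$. Maximizing over $h$ at fixed $\theta$ shows that
$$|S(h,\theta)|^2\le2KG(h,\theta).\tag{13}$$
Expanding the quadratic and using (13) gives, for any $g$,
$$G(g,\theta)\le2G(h,\theta)+K|g-h|^2.\tag{14}$$

A point with gap at most $n\rho_n$ lies in $\mathcal L$, and $d_n=o(n\rho_n)$. Moreover, $U^TWUh=U^TWe-S$. By Theorem 1, (12) and (13), we can therefore choose $M$ such that the following hold together with probability at least $1-\epsilon/2$:

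* $\sum_i\|\Delta_i\|_F^2\le Mn\rho_n$ on $\mathcal L$;
* $|h|^2\le Md_n$ whenever $G(h,\theta)\le d_n$;
* $|h^o|^2\le Ms$.

We take $M\ge1$, and constants below may depend on it.

*Step 2: weights attached to a grid.* Let $\mathcal G=\{g\in\sqrt{\kappa_n}\,\mathbb Z^s:|g|^2\le4Md_n\}$. For $g\in\mathcal G$, let $\theta_g$ be the first point of a fixed countable dense subset of $\Theta$ at which $Q_n^0(g,\cdot)$ is within $\kappa_n$ of its supremum. With $r_i=e_i-U_ig$ and $\Delta_i=\Delta_i(\theta_g)$, define
$$T_g=\sum_iU_i^T\Delta_ir_i,\qquad \mathcal E_g=\Big\{\sum_i\|\Delta_i\|_F^2\le Mn\rho_n\Big\}.$$
Both $\theta_g$ and $\mathcal E_g$ are unchanged when any $r_i$ is replaced by $-r_i$.

Let $P_g$ be the law under which $g$ is the true mean parameter. Under $P_g$, the $r_i$ are independent $N(0,\Sigma_i^*)$. We claim that for unit $v$ and $0<t^2\le(1+4M)n\rho_n$,
$$E_g\{\exp(tv^TT_g)1_{\mathcal E_g}\}\le\exp(Ct^2\kappa_nL).\tag{15}$$

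Take $t>0$ and put $u_i=|U_iv|$, so that $\sum u_i^2=1$. Averaging over signs bounds the left side of (15) by
$$E_g\Big\{1_{\mathcal E_g}\prod_i\cosh(tu_i\|\Delta_i\||r_i|)\Big\}.$$
Let $\chi_i$ be the indicator that $tu_i>1$ or $|r_i|^2>C_0L$. On $\mathcal E_g$, the factors with $\chi_i=0$ have product at most
$$\exp\Big(\tfrac12t^2C_0L\sum_iu_i^2\|\Delta_i\|^2\Big)\le\exp(Ct^2\kappa_nL),$$
by (7). The other factors are bounded by the independent variables $\cosh(tKu_i|r_i|\chi_i)$. There are two cases.

* If $tu_i>1$, the expectation is at most $\exp(Ct^2u_i^2)$, because $r_i$ is Gaussian with bounded dimension and covariance. There are at most $t^2$ such indices, so their $u_i^2$ sum to at most $C\kappa_n$, by (7).
* If $tu_i\le1$, use $\cosh(ax)\le1+a^2\cosh x$ for $0\le a\le1$. The expectation is at most $1+t^2u_i^2E_g\{\cosh(K|r_i|);|r_i|^2>C_0L\}$. For a large constant $C_0$, this is at most $1+t^2u_i^2\kappa_n$.

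Multiplying these bounds proves (15).

*Step 3: return to the true law.* Put $x_g=sL+|g|^2$ and $t^2=x_g/(\kappa_nL)$. This choice is allowed in (15), since $s\le d_n$, $L\ge1$ and $d_n/\kappa_n\le n\rho_n$. Let
$$\mathcal F_g=\mathcal E_g\cap\{|T_g|^2>C_1\kappa_nLx_g\}.$$
Markov's inequality and a net of $5^s$ unit vectors give $P_g(\mathcal F_g)\le\exp\{-(K+4)x_g\}$ for a large constant $C_1$.

The true law is $P_0$, and $E_g(dP_0/dP_g)^2=\exp(g^TI_*g)\le\exp(K|g|^2)$. The Cauchy–Schwarz inequality therefore gives $P_0(\mathcal F_g)\le e^{-2x_g}$. Hence
$$\sum_{g\in\mathcal G}P_0(\mathcal F_g)\le\kappa_n^{2s}\big(1+\sqrt{\pi/\kappa_n}\big)^s\to0.$$
We may thus assume that no $\mathcal F_g$ occurs.

*Step 4: rounding.* Let $G=G(h,\theta)\le d_n$, and let $g$ be a lattice point nearest to $h$. Then $|g-h|^2\le s\kappa_n/4$ and $g\in\mathcal G$. By (14) and the definition of $\theta_g$,
$$G(g,\theta_g)\le2G+Cs\kappa_n\le n\rho_n.$$
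So $(g,\theta_g)\in\mathcal L$ and $\mathcal E_g$ occurs. Now $S(g,\theta_g)=I_*(h^o-g)+T_g$. By (13) and Step 3,
$$|g-h^o|^2\le C(G+s\kappa_n)+C\kappa_nL\big(sL+2|h^o|^2+2|g-h^o|^2\big).$$
Since $\kappa_nL\to0$, the last term can be absorbed on the left. The bounds on $|h^o|$ and $|g-h|$ finish the proof. ∎

**Proof of Theorem 2 and Corollary 1:** Apply Lemma 3 with $s=p$ and $G\le n^{-1/2}\le\kappa_n$. This proves the theorem. For fixed $p$, the corollary follows from Theorem 1(b) and the exact normality of $\beta^o$.

For growing $p$, return to the original coordinates and put $\zeta_j=(\hat\beta_j-\beta_j^o)/\{(\mathcal I^{-1})_{jj}\}^{1/2}$. The bound on the condition number gives $p^{-1}\sum_j\zeta_j^2=o_p(1)$. For each $\eta>0$,
$$p^{-1}\sum_j\Pr(|\zeta_j|>\eta)\le E\min\Big\{1,(p\eta^2)^{-1}\sum_j\zeta_j^2\Big\}\to0.$$
The standard errors are uniformly ratio-consistent by Theorem 1(b), and the claim follows. ∎

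**Proof of Theorem 3:** Let $\eta_i=\pm1$ be the coin tosses.

*Step 1: both halves are informative.* For a unit vector $v$, put $u_i=|X_iv|$. The indices with $u_i^2>1/(n\rho_n)$ contribute at most $\kappa_n$ to $|\sum\eta_iu_i^2|$, by (7). The remaining indices have $\sum u_i^4\le1/(n\rho_n)$. Hoeffding's inequality over a $1/4$-net gives
$$\Big\|\sum_i\eta_iX_i^TX_i\Big\|\le2\kappa_n+O_p\{(p/(n\rho_n))^{1/2}\}=o_p(1).$$
So $X_H^TX_H\succeq I/4$ for both halves, with probability tending to one.

*Step 2: accuracy of the weights.* The vector $e_H-r_H$ is a projection of $e_H$ of rank at most $p$, so $E|e_H-r_H|^2\le Kp$. Hence
$$\sum_{i\in H}\|r_ir_i^T-e_ie_i^T\|_F=O_p(\sqrt{np}).\tag{16}$$

In (U), take $\theta'=\theta^*$ in (4), and let $M_i=W_i\Sigma_i^*W_i-W_i$. This is a bounded Lipschitz function of $W_i$, and
$$\langle\Sigma_i^*-\Sigma_i,M_i\rangle=\operatorname{tr}\{(\Sigma_i^*\Delta_i)^2\}\ge K^{-2}\|\Delta_i\|_F^2.$$
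By (16) and Lemma 2(a),
$$K^{-2}\sum_{i\in H}\|\Delta_i\|_F^2\le2\sqrt n-\sum_{i\in H}\langle r_ir_i^T-\Sigma_i^*,M_i\rangle=O_p(n\rho_n).$$

In (P), use the identity
$$2\{\ell_H(\theta)-\ell_H(\theta^*)\}=-\sum_{i\in H}\mathcal K_i-\sum_{i\in H}\langle r_ir_i^T-\Sigma_i^*,\Delta_i\rangle.$$
Both this identity and (10) hold throughout $\Theta_0$. With (16) and Lemma 2(a), they give (11) for the criterion $\ell_H-\lambda_2J$. As before, $\sum_{i\in H}\|\Delta_i\|_F^2=O_p(n\rho_n)$ and $\gamma(\theta_H)=O_p(\sqrt{d_n})$.

In either setting, apply Lemma 2(a) to $\psi_i(W)=\pm\eta_i\|W-W_i^*\|_F^2$. It shows that, at $\theta_H$, the sums over the two halves differ by $O_p(n\rho_n)$. Thus $\tilde\Delta_i=\tilde W_i-W_i^*$ satisfies
$$\sum_{i=1}^n\|\tilde\Delta_i\|_F^2=O_p(n\rho_n).\tag{17}$$

*Step 3: the contrast.* Put $w=X\mathcal I^{-1}a$. Then $a^T(\beta^o-\beta^*)=w^TW^*e$ and $|w|^2\le Ka^T\mathcal I^{-1}a$. For a half $H$, put
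$$\tilde{\mathcal I}_H=\sum_{i\in H}X_i^T\tilde W_iX_i\succeq I/(4K),\qquad\tilde w=\tfrac12X\tilde{\mathcal I}_H^{-1}a.$$
This half contributes $\sum_{i\in H}(\tilde W_i\tilde w_i-W_i^*w_i)^Te_i$ to $a^T(\tilde\beta-\beta^o)$. Given the coins and the other half, the contribution is centered, with variance at most
$$C|\tilde w-w|^2+C\sum_i|\tilde\Delta_iw_i|^2.$$
The second term is $O_p(\kappa_n)|w|^2$, by (7) and (17). For the first, $a=\sum_iX_i^TW_i^*w_i$ gives
$$\tilde w-w=X\tilde{\mathcal I}_H^{-1}\Big(\mp\tfrac12\sum_{i=1}^n\eta_iX_i^TW_i^*w_i-\sum_{i\in H}X_i^T\tilde\Delta_iw_i\Big).$$
The first sum has mean square at most $K^2\max_i\|X_i\|^2|w|^2\le K^2\kappa_n|w|^2$. The second has squared norm at most $\sum_i|\tilde\Delta_iw_i|^2$. Chebyshev's inequality proves the first assertion.

Since $\max_i|w_i|^2\le\kappa_n|w|^2$, Lyapunov's theorem applies to $w^TW^*e$. By (17) and Step 3 of the proof of Theorem 1, $\|\tilde{\mathcal I}-\mathcal I\|=o_p(1)$. This proves the second assertion. Only independence and four moments of the $e_i$ were used. ∎

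**Proof of Theorem 4:** The fixed-effects penalty at $\beta^*$ is $o_p(\sqrt n)$, so the fit lies in $\mathcal L$ with probability tending to one. The part of the penalty indexed by $\mathcal A$ is $\eta$-Lipschitz in $h$, where $\eta=o_p(1)$. Comparing $\hat\beta$ with $\beta^*$ at fixed $\hat\theta$ gives
$$\tfrac12\hat h^T\mathcal I(\hat\theta)\hat h\le\{|X^TW(\hat\theta)e|+\eta\}|\hat h|.$$
By Theorem 1 and (12), both $\hat h$ and the gradient of $\ell_n$ in $h$ have norm $O_p(\sqrt{d_n})$. In the original coordinates, $\max_j|\partial\ell_n/\partial\beta_j|=O_p(\sqrt{nd_n})$. A nonzero $\hat\beta_j$ requires $|\partial\ell_n/\partial\beta_j|=\lambda_{1j}$. This proves the first claim.

Now apply Lemma 3 to the subspace of coefficients supported on $\mathcal A$. A point $(\bar h,\bar\theta)$ with gap at most $n^{-1/2}$ has $|\bar h-h^o|=o_p(1)$. Comparing the fit with this point gives
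$$G(\hat h,\hat\theta)\le2n^{-1/2}+\eta|\hat h-\bar h|=o_p(d_n).$$
Lemma 3 then yields $|\hat h-h^o|^2\le o_p(1)|\hat h-h^o|+o_p(1)$, which proves the second claim. ∎

**Proof of Theorem 5:** Steps 3 and 4 construct designs of the following form. The subjects fall into $d\le n$ groups of sizes $n_l\in\{\lfloor n/d\rfloor,\lceil n/d\rceil\}$. In group $l$, every row of $Z_i$ equals $z_l^T$. For each $\omega\in\{\pm1\}^d$ there is $D_\omega\in\mathcal D$ with $z_l^TD_\omega z_l=v(\omega_l)$, where
$$v(\pm1)\in[\tfrac14,\tfrac94],\qquad c\delta\le\{v(1)-v(-1)\}^2\le Cd/n.\tag{18}$$
Condition A1 holds because $\|\Sigma_i\|\le1+9m/4\le K$. Also $d\to\infty$, because $\delta\ge n^{-1/2}$.

*Step 1: proof of (5).* Fix any $\beta$ and draw $\omega$ uniformly. The subject means in group $l$ are independent $N\{\beta,1/w(\omega_l)\}$, where $1/w=1/m+v$. The within-subject contrasts are independent of these means and carry no information.

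Let $S_l$ be the sum over group $l$ of the subject means centered at $\beta$, and let $x=T-\beta$. Then $\mathcal I=\sum_ln_lw(\omega_l)\asymp n$ and
$$\mathcal I(\beta^o-T)=\Phi(\omega):=\sum_lw(\omega_l)(S_l-n_lx).$$
Given the data, including any randomization, draw $\omega'$ independently from the posterior of $\omega$. Let $\mathcal H=\{l:\omega_l\ne\omega_l'\}$. If $f_\pm$ are the two possible densities of the data in group $l$, then
$$\Pr(l\in\mathcal H)=\int\frac{f_+f_-}{f_++f_-}\ge\tfrac12\Big(\int\sqrt{f_+f_-}\Big)^2\ge\tfrac12\exp\big[-Cn_l\{v(1)-v(-1)\}^2\big]\ge c.$$

We have $\Pr(|S_l|<a\sqrt{n_l})\le Ca$, and changing the sign of the errors in a group leaves the posterior unchanged. So for a small constant $a$, both events $\{l\in\mathcal H,\ \pm S_l\ge a\sqrt{n_l}\}$ have probability at least $c$. The groups are independent. With probability at least $1/2$, each of the two events therefore occurs for at least $cd$ groups. Whatever the sign of $x$, we then have
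$$\sum_{l\in\mathcal H}(S_l-n_lx)^2\ge cn.$$

Given the data and $\mathcal H$, the difference $\Phi(\omega)-\Phi(\omega')$ is a Rademacher sum with coefficients $\{w(1)-w(-1)\}(S_l-n_lx)$, $l\in\mathcal H$. By the Paley–Zygmund inequality, the absolute value of such a sum is at least half its standard deviation with probability at least $3/16$. Thus $|\Phi(\omega)-\Phi(\omega')|\ge c\sqrt{n\delta}$ with probability at least $3/32$.

By exchangeability, $|\Phi(\omega)|\ge c\sqrt{n\delta}/2$ with probability at least $3/64$. This proves (5) on average over $\omega$, for every $\beta$.

*Step 2: proof of (6).* Keep $n$ fixed and draw $\beta$ uniformly from $[-B,B]$. Given $\omega$, the variable $\xi=\mathcal I^{1/2}(\beta^o-\beta)$ is standard normal, and the residual $Y-X\beta^o$ is independent of $(\beta,\xi)$. Given also $\xi$, the law of $\beta^o$ is within $|\xi|/(2B\mathcal I^{1/2})$ of the uniform law on $[-B,B]$ in total variation.

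As $B\to\infty$, the variable $\xi$ therefore becomes independent of the data in total variation. The average coverage equals
$$E\,\Psi\{\mathcal I^{1/2}(T-\beta^o)\}+o(1),\qquad\Psi(y)=\Pr\{|N(0,1)+y|\le z\}.$$
Since $\Psi(y)\le\Psi(0)-c\min(y^2,1)$, Step 1 gives (6).

*Step 3: the design for (a).* We use the factorization of sign matrices familiar from the max-norm (Srebro and Shraibman, 2005). Put
$$q_0=\min(q,n),\qquad k=\lfloor(q_0-1)/2\rfloor,\qquad r=\max\big(1,\lfloor\sqrt{n/q_0}/3\rfloor\big).$$
For large $n$, the assumption $q\ge n^{1/3}$ gives $r\le k$, and $d=rk\le n$.

Index the groups by the cells $(a,l)$ of an $r\times k$ table. The columns of $Z$ are the intercept, the $r$ row indicators and the $k$ column indicators; any further columns are zero. Let $\zeta_1,\dots,\zeta_r$ be independent standard normal variables. Give row $a$ the random effect $\zeta_a$, give column $l$ the random effect $\sum_a\omega_{al}\zeta_a/(2\sqrt r)$, and set the other random effects to zero.

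The variance in cell $(a,l)$ is $5/4+\omega_{al}/\sqrt r$. Since $1/r\asymp\delta\asymp d/n$, (18) holds.

*Step 4: the design for (b).* We use the fact that a polytope generated by random sign vectors contains a large cube (Litvak et al., 2005), and prove the version needed. For a small constant $c_\alpha>0$, put
$$k=\min(n,\lfloor c_\alpha\log q\rfloor),\qquad R_0=\min(R,\sqrt{n/k}),\qquad t=\lfloor R_0\sqrt{n/k}\rfloor,\qquad d=tk\le n.$$

Divide $y\in\mathbb R^d$ into $k$ blocks of length $t$, and let $\varepsilon$ be uniform on $\{\pm1\}^d$. By the Paley–Zygmund inequality and symmetry, each block contributes at least half its Euclidean norm to $\varepsilon^Ty$ with probability at least $3/32$. Hence
$$\Pr\{\varepsilon^Ty\ge\|y\|_1/(2\sqrt t)\}\ge11^{-k}.$$

A class of VC dimension $v$ has a set of $O\{(v/\epsilon)\log(v/\epsilon)\}$ points that meets every member of probability at least $\epsilon$ (Haussler and Welzl, 1987). Half-spaces have VC dimension at most $d+1$, and $q/n\ge q^{\alpha/(1+\alpha)}$. For small $c_\alpha$ and large $n$, there are therefore sign vectors $s_2,\dots,s_q$ such that
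$$\max_js_j^Ty\ge\|y\|_1/(2\sqrt t)\quad\text{for all }y.$$
By separation, their convex hull contains $[-1,1]^d/(2\sqrt t)$. Take the intercept and these vectors as the columns of $Z$, with coordinates indexed by the groups.

Put $\eta^2=R_0\sqrt{k/n}/4\le1/4$. For each $\omega$ we can write $\eta\omega=\sum_{j\ge2}u_js_j$ with $\|u\|_1\le2\eta\sqrt t\le R$. Let $D_\omega=(1,u^T)^T(1,u^T)$. Then $J(D_\omega)\le R$ and $v(\omega_l)=(1+\eta\omega_l)^2$. Since $\eta^2\asymp\delta\asymp d/n$, (18) holds. ∎
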